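# On the Distortion of Max Filtering for Continuous Symmetry Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A max filter bank turns data with a symmetry into invariant features by recording its best alignment with each of several templates. Its quality is measured by how much it distorts distances between orbits. Existing estimates concern finite groups and a few special continuous actions, and do not cover translations or rotations of band-limited signals. We show that for every compact group, Gaussian templates come within a squared Gaussian width of the least distortion attainable by any invariant map with convex coordinates. For a fixed group of dimension $m$ acting with bandlimit $L$, this factor is $O(\log L)$, and a nearly linear number of templates gives distortion $O(L^m\log^{3/2}L)$. The exponent is optimal for translations in any dimension and for planar rotations. This determines, up to logarithms, the worst-case stability of weighted phase retrieval and of max filtering for cryo-EM images. For rotations of the sphere we prove a lower bound of order $L^{3/2}$.

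## 1 Introduction

We study feature maps that are invariant under a compact group $G\le O(d)$. The max filter with template $z\in\mathbb R^d$ is the function $x\mapsto\max_{g\in G}\langle gx,z\rangle$, a group convolution followed by global max pooling. It can be viewed as a maxout unit with one pre-activation feature per group element. We ask how well a bank of such filters can preserve distances between orbits when the group is continuous, and how much is lost by drawing the templates at random. We show that the loss is controlled by the Gaussian width of the orbits, and the distortion by the expected number of critical points of a random linear function on an orbit.

**Invariant features with bounded distortion.** A low-distortion embedding of $\mathbb R^d/G$ lets one run Euclidean algorithms, such as approximate nearest neighbor search, on orbits. Blum-Smith et al. (2025) review this program, including the fact that some embedding with finite distortion always exists. Max filter banks, introduced by Cahill et al. (2022), are explicit candidates that are convex and trainable.

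**Max filtering with finite groups.** For finite $G$, every injective bank is bilipschitz (Balan and Tsoukanis, 2023). Mixon and Qaddura (2022) bounded the distortion of Gaussian banks by $O(|G|^{5/2+\varepsilon})$, improving on Cahill et al. (2022). For reflection groups, optimal templates were studied by Mixon and Packer (2023) and random ones by Tsoukanis (2026). Bounds that grow with $|G|$ give no information when a continuous group is approximated by finite subgroups.

**Max filtering with continuous groups.** Quantitative results are available for phase retrieval (Xia et al., 2024) and for polar actions, which reduce to finite groups. The work closest to ours is that of Qaddura (2024), who proved that sufficiently large generic banks are bilipschitz if all nonzero orbits have the same dimension. This covers circle actions with arbitrary frequencies, known as weighted phase retrieval. For the rotational alignment of cryo-EM images with bandlimit $L$, it shows that $O(L^3)$ generic templates suffice. The theorem gives no bound on the distortion, and its hypothesis fails for translations of images and for rotations of functions on the sphere.

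**Related notions.** Convex hulls of orbits are called orbitopes (Sanyal et al., 2011), and their inclusion order is group majorization (Eaton and Perlman, 1977). We integrate over the normal bundle of an orbit, as in Chern and Lashof (1957) and in the Kac–Rice approach to Gaussian maxima (Azaïs and Wschebor, 2009). Hanin and Rolnick (2019) bounded the expected complexity of ReLU networks with the co-area formula. Tseran and Montúfar (2021) extended this to maxout units by keeping the equations of an activation pattern and discarding its inequalities, and we use the same relaxation in Lemma 13. The passage to finitely many templates is the small-ball method (Koltchinskii and Mendelson, 2015).

**Contributions.**

- For every compact group, we determine the optimal distortion of max filtering up to a squared Gaussian width. Gaussian templates attain it within this factor, even in competition with all convex invariant maps (Theorems 5 and 7).
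- We bound the distortion in terms of the expected number of critical points on an orbit (Theorem 8).
- For a group of dimension $m$ acting on $\mathbb R^d$ with bandlimit $L$, we show that $O(d\log L)$ Gaussian templates give distortion $O(L^m\log^{3/2}L)$, independently of $d$ (Theorem 10).
- We prove lower bounds with the same exponent for all tori, and with exponent $3/2$ for $SO(3)$ (Theorem 11). For cryo-EM images, $O(L^2\log L)$ templates give distortion $O(L\log^{3/2}L)$, and every bank has distortion $\Omega(L)$ (Corollary 12).

## 2 Orbitopes and Voronoi cells

Throughout, $G\le O(d)$ is compact with Lie algebra $\mathfrak g$, and $Z$ is a standard Gaussian vector in $\mathbb R^d$. We write $\Pi_E$ for the orthogonal projection onto $E$. The letters $C,c$ denote positive absolute constants, and a subscript indicates a dependence. Put
$$\rho(x,y)=\min_{g\in G}\|x-gy\|,\qquad h_x(z)=\max_{g\in G}\langle gx,z\rangle .$$
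The function $h_x(z)$ is convex, positively homogeneous and $G$-invariant in each of $x$ and $z$.

**Definition 1 (Max filter banks and distortion).** The max filter bank with templates $z_1,\dots,z_n$ is $\Phi(x)=(h_x(z_i))_{i=1}^n$. It is *Gaussian* if the templates are independent copies of $Z$. The distortion $\kappa(\Phi)$ of an invariant map is the infimum of $\beta/\alpha$ over $\alpha,\beta>0$ such that
$$\alpha\rho(x,y)\le\|\Phi(x)-\Phi(y)\|\le\beta\rho(x,y)\quad\text{for all }x,y .$$
We write $\kappa^*(G)$ for the infimum of $\kappa(\Phi)$ over all $n$ and all invariant maps $\Phi\colon\mathbb R^d\to\mathbb R^n$ with convex coordinates.

These maps include all max filter banks and all invariant input-convex networks.

**Definition 2 (Orbitopes).** The orbitope of $x$ is $O_x=\operatorname{conv}(Gx)$. The Hausdorff distance between $O_x$ and $O_y$ is
$$H(x,y)=\max_{\|z\|=1}|h_x(z)-h_y(z)|.$$
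We set $D(G)=\sup_{Gx\ne Gy}\rho(x,y)/H(x,y)$.

The extreme points of $O_x$ are the points of $Gx$, so $H$ is positive on distinct orbits. We have $H\le\rho$, and the gap can be large. For the rotation group of order $M$ in the plane, two interlaced regular $M$-gons on the unit circle have $\rho\asymp M^{-1}$ and $H\asymp M^{-2}$.

**Definition 3 (Voronoi cells).** The orbit $Gx$ is a compact submanifold of some dimension $k$, with tangent space $T_x=\mathfrak gx$ and normal space $N_x=T_x^\perp$ at $x$. The Voronoi cell of $x$ is the closed convex cone
$$\mathcal C_x=\{z:\langle x,z\rangle=h_x(z)\}\subseteq N_x .$$
For $z\in N_x$, let $A_x(z)$ be minus the Hessian of $\langle\cdot,z\rangle|_{Gx}$ at $x$, regarded as a symmetric operator on $T_x$. With $\gamma_{N_x}$ the standard Gaussian measure on $N_x$, define
$$\nu_x(dz)=(2\pi)^{-k/2}\operatorname{vol}_k(Gx)\,|\det A_x(z)|\,\gamma_{N_x}(dz),$$
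and let $\mu_x$ be the restriction of $\nu_x$ to $\mathcal C_x$.

The operator $A_x(z)$ is linear in $z$ and is positive semidefinite for $z\in\mathcal C_x$. When $k=0$, the volume is the cardinality and the determinant is $1$.

**Lemma 4 (Gaussian integrals over a single cell).** *For every $x$, the mass $\nu_x(N_x)$ is the expected number of critical points of $\langle\cdot,Z\rangle$ on $Gx$. For every nonnegative $G$-invariant Borel function $\psi$,*
$$\mathbb E\,\psi(Z)=\int\psi\,d\mu_x .$$
*In particular, $\mu_x$ is a probability measure.*

Appendix A contains the proof. The lemma lets us work on a convex cone on which $h_x$ is linear.

## 3 Distortion attained by random templates

We begin with an obstruction that applies to every choice of templates.

**Theorem 5 (Lower bound for convex invariant maps).** *For every compact $G\le O(d)$, we have $\kappa^*(G)\ge D(G)/\sqrt2$.*

The upper bound involves two further quantities. The first is the Gaussian width
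$$w=w(G)=\sup_{\|u\|=1}\Big(\mathbb E\max_{g\in G}\langle gu,Z\rangle^2\Big)^{1/2}\in[1,\sqrt d].$$
The second is the VC dimension $v(G)$ of the family of sets $\{z:|h_x(z)-h_y(z)|>\eta\}$, indexed by $x,y\in\mathbb R^d$ and $\eta\in\mathbb R$. It is always finite, by Lemma 16 in Appendix D.

For general convex bodies, integral norms of the difference of support functions control the Hausdorff distance only with a Hölder exponent that depends on the dimension (Vitale, 1985). For orbitopes, the control is linear.

**Lemma 6 (A Gaussian template detects the Hausdorff distance).** *For all $x,y\in\mathbb R^d$,*
$$\mathbb P\Big(|h_x(Z)-h_y(Z)|\ge\frac{H(x,y)}{8w}\Big)\ge\frac14 .$$

**Theorem 7 (Gaussian templates are nearly optimal).** *Let $G\le O(d)$ be compact, and let $\Phi$ be a Gaussian bank with $n\ge C\max\{d,v(G)\}$ templates. With probability at least $1-2e^{-cn}$,*
$$\frac{\sqrt n}{26\,w}H(x,y)\le\|\Phi(x)-\Phi(y)\|\le7w\sqrt n\,\rho(x,y)\quad\text{for all }x,y .$$
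*On this event,*
$$\kappa^*(G)\le\kappa(\Phi)\le182\,w^2D(G)\le260\,w^2\kappa^*(G).$$

Appendix B contains the three proofs. For a finite group, $w^2\le C\log(2|G|)$ and $v(G)\le Cd\log(2|G|)$. In that case, training the templates or adding more of them can lower the distortion by at most a factor $O(\log|G|)$.

One factor of $w$ is unavoidable. For the group of coordinate sign changes, the templates $e_1,\dots,e_d$ give an isometry. Comparing the images of $e_1$ and $d^{-1/2}(1,\dots,1)$ shows that large Gaussian banks have distortion at least $c\sqrt d$.

## 4 Distortion and the expected number of critical points

It remains to estimate $D(G)$. Let
$$\Gamma(G)=\sup_x\ \mathbb E\big[\#\text{ critical points of }\langle\cdot,Z\rangle\text{ on }Gx\big].$$
For a finite group, $\Gamma(G)=|G|$. For a continuous group, it takes the place of the group order.

**Theorem 8 (Upper bound by the expected number of critical points).** *For every compact $G\le O(d)$,*
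$$D(G)\le25\,(\dim G+1)^2\,w(G)\,\Gamma(G).$$

The proof, in Appendix C, has two steps. First, the inequality $\mu_x\le\nu_x$ shows that no Voronoi cell is too thin, which gives an infinitesimal lower Lipschitz bound. Second, if two orbitopes are close, we find a segment that nearly joins the two orbits and along which the max filters have small expected total variation. Integrating the infinitesimal bound along this segment bounds $\rho$. Neither step needs an assumption on stabilizers.

## 5 Distortion for band-limited signals

**Definition 9 (Bandlimit).** Fix a compact group $K\le O(q)$. A representation $\pi\colon K\to O(d)$ has bandlimit $L\ge1$ if the entries of $\pi(g)$ are polynomials of degree at most $L$ in the entries of $g$.

Examples are translations of trigonometric polynomials in $r$ variables with frequencies $\|k\|_1\le L$, where $K=SO(2)^r$, and rotations of spherical harmonics of degree at most $L$, where $K=SO(3)$. Multiplicities are arbitrary, so any number of channels or radial components is allowed.

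**Theorem 10 (Upper bound in terms of the bandlimit).** *Let $\pi\colon K\to O(d)$ have bandlimit $L$, and put $G=\pi(K)$ and $m=\dim K$. With probability at least $1-2e^{-cn}$, a Gaussian bank with $n\ge C_Kd\log(2L)$ templates satisfies*
$$\kappa(\Phi)\le C_K\log(2L)\,\kappa^*(G)\qquad\text{and}\qquad\kappa(\Phi)\le C_KL^m\log^{3/2}(2L).$$

**Theorem 11 (Lower bounds in terms of the bandlimit).**

1. *If $SO(2)$ acts on a space containing the frequencies $k,k'\ge1$, then $D(G)\ge\frac2\pi\,k/\gcd(k,k')$.*
2. *If $SO(2)^r$ acts on the real trigonometric polynomials with frequencies $\|k\|_1\le L$, where $L\ge3$, then $D(G)\ge\frac2\pi(L-1)^r$.*
3. *If $SO(3)$ acts on the span of the real spherical harmonics of degree at most $L$, where $L\ge3$, then $D(G)\ge L^{3/2}/12$.*

Appendices D and E contain the proofs. By Theorem 5, the lower bounds apply to every bank, up to a factor $\sqrt2$. Thus the optimal distortion for translations in $r$ dimensions is $L^r$, up to a factor $O_r(\log^{3/2}L)$. The third item shows that $SO(3)$ forces polynomially more distortion than its maximal torus does at the same bandlimit.

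Taking $K=SO(2)$ gives the following.

**Corollary 12 (Weighted phase retrieval).** *Let the circle act on $\mathbb R^d$ with frequencies at most $L$. With probability at least $1-2e^{-cn}$, a Gaussian bank with $n\ge Cd\log(2L)$ templates has distortion at most $CL\log^{3/2}(2L)$. If the frequencies $1$ and $L$ occur, every max filter bank has distortion at least $\sqrt2L/\pi$.*

The Fourier–Bessel model of cryo-EM images considered by Qaddura (2024) has $d=O(L^2)$. The corollary lowers the number of templates from $O(L^3)$ to $O(L^2\log L)$ and determines the distortion up to a logarithmic factor.

## 6 Discussion

A convex invariant map cannot distinguish two orbits much better than their convex hulls do, and Gaussian max filters recover the distance between convex hulls up to width factors. This reduces the stability of max filtering to the geometric quantity $D(G)$. We bounded that quantity by an expected count of critical points, and the bound has the correct exponent for all tori.

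**Limitations.** A logarithmic gap remains for tori. For $SO(3)$ we show only that the exponent lies between $3/2$ and $3$. The lower bounds concern maps with convex coordinates. Composing a bank with a linear map can destroy convexity and reduce the distortion (Cahill et al., 2026). We also assume that the maxima over the group are evaluated exactly.

**Future work.** The main remaining question is the exponent for $SO(3)$. It would also be useful to know whether the factor $w^2$ in Theorem 7 can be replaced by $w$.

# Appendix

The proofs follow the order of the main text.

- Appendix A: Voronoi cells.
- Appendix B: random templates.
- Appendix C: the expected number of critical points.
- Appendix D: the upper bound for band-limited signals.
- Appendix E: the lower bounds.

We use Gaussian concentration, Dudley's inequality and the VC uniform law of large numbers in their standard forms (Vershynin, 2018).

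## A Proofs related to Voronoi cells

*Proof of Lemma 4.* Consider the normal bundle $\{(p,z):p\in Gx,\ z\in N_p\}$, a manifold of dimension $d$, and its map $(p,z)\mapsto z$ to $\mathbb R^d$. Split the tangent space of the bundle using the normal connection. The differential of the map is the identity on the vertical part $N_p$. By the Weingarten equation, it is $A_p(z)$ on the horizontal part $T_p$. The Jacobian is therefore $|\det A_p(z)|$.

For every Borel function $\chi\ge0$ on the bundle, the area formula gives
$$\int_{\mathbb R^d}\ \sum_{p\in Gx:\,z\in N_p}\chi(p,z)\,dz=\int_{Gx}\int_{N_p}\chi(p,z)\,|\det A_p(z)|\,dz\,dp .$$
If $\chi(gp,gz)=\chi(p,z)$ for all $g$, the inner integral on the right does not depend on $p$.

A point $p$ is critical for $\langle\cdot,z\rangle$ exactly when $z\in N_p$. Taking $\chi=(2\pi)^{-d/2}e^{-\|z\|^2/2}$ proves the first claim.

For the second, multiply this $\chi$ by $\psi(z)\mathbf 1\{z\in\mathcal C_p\}$. The convex function $h_x$ is differentiable almost everywhere, and every $p\in Gx$ with $z\in\mathcal C_p$ is a subgradient at $z$. Hence almost every $z$ lies in exactly one cell, and the left side equals $\mathbb E\psi(Z)$. ∎

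## B Proofs related to random templates

*Proof of Theorem 5.* Let $\Phi=(\phi_1,\dots,\phi_n)$ have convex invariant coordinates and Lipschitz bounds $\alpha,\beta$. Fix $x,y$ and choose $x'\in O_y$ with $\|x-x'\|\le H(x,y)$. Convexity and invariance give $\phi_i(x')\le\phi_i(y)$. Hence
$$\sum_i(\phi_i(x)-\phi_i(y))_+^2\le\|\Phi(x)-\Phi(x')\|^2\le\beta^2H(x,y)^2 .$$
Adding the same inequality with $x$ and $y$ exchanged yields
$$\alpha\rho(x,y)\le\|\Phi(x)-\Phi(y)\|\le\sqrt2\,\beta H(x,y).$$
Take the supremum of $\rho/H$. ∎

*Proof of Lemma 6.* Write $H=H(x,y)$ and $f=h_x-h_y$, and assume $H>0$. After possibly exchanging $x$ and $y$, there is a unit vector $e$ with $f(e)=H$. Since $f$ is invariant, we may take $e\in\mathcal C_x$. Put $t=1/(4w)$.

For $z\in\mathcal C_x$ we have $z+te\in\mathcal C_x$. On this cone $h_x$ is linear, and $h_y$ is subadditive. Therefore
$$f(z+te)\ge f(z)+tH. \tag{1}$$
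Also $A_x(z+te)=A_x(z)+tA_x(e)\succeq A_x(z)\succeq0$, so
$$\det A_x(z+te)\ge\det A_x(z)\ge0. \tag{2}$$

Define
$$B=\{z\in\mathcal C_x:|f(z)|<tH/2\},\qquad B'=\{z\in B:h_e(z)\le2w\}.$$
The function $h_e$ is invariant and $\mathbb Eh_e(Z)^2\le w^2$. Lemma 4 and Markov's inequality give $\mu_x(B')\ge\mu_x(B)-1/4$.

On $B'$ we have $\langle z,e\rangle\le2w$. The Gaussian density at $z+te$ is thus at least $\exp(-2wt-t^2/2)\ge\exp(-17/32)>1/2$ times its value at $z$. Together with (2), this gives $\mu_x(B'+te)\ge\mu_x(B')/2$.

By (1), the set $B'+te$ is disjoint from $B$. Hence
$$1-\mu_x(B)\ge\tfrac12\big(\mu_x(B)-\tfrac14\big),$$
so $\mu_x(B)\le3/4$. By Lemma 4, $\mu_x(B)=\mathbb P(|f(Z)|<H/(8w))$. ∎

*Proof of Theorem 7.* **Lower bound.** Since $n\ge Cv(G)$, with probability at least $1-e^{-cn}$ every set $\{z:|h_x(z)-h_y(z)|>\eta\}$ has empirical frequency within $1/8$ of its probability. For distinct orbits take $\eta=H(x,y)/(9w)$. By Lemma 6, at least $n/8$ templates lie in this set. Thus
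$$\|\Phi(x)-\Phi(y)\|\ge\sqrt{\frac n8}\,\frac{H(x,y)}{9w}\ge\frac{\sqrt n}{26\,w}H(x,y).$$

**Upper bound.** Define the seminorm
$$S(u)=\Big(\sum_{i=1}^n\max_{g\in G}\langle gu,z_i\rangle^2\Big)^{1/2}.$$
We have $\|\Phi(x)-\Phi(y)\|\le S(x-gy)$ for every $g\in G$; compare Mixon and Qaddura (2022, Theorem 16).

For a fixed unit vector $u$, the quantity $S(u)$ is a $1$-Lipschitz function of $(z_1,\dots,z_n)$ with mean at most $w\sqrt n$. It exceeds $w\sqrt n+\sqrt{6n}$ with probability at most $e^{-3n}$. The unit sphere has a $1/2$-net with at most $5^d$ points, and the supremum of a seminorm on the sphere is at most twice its maximum on such a net. Since $n\ge d$ and $w\ge1$, with probability at least $1-e^{-n}$ we have $S(u)\le7w\sqrt n\,\|u\|$ for all $u$.

The distortion bounds follow from $H\ge\rho/D(G)$ and Theorem 5. ∎

## C Proofs related to the expected number of critical points

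We may assume that $\Gamma=\Gamma(G)$ is finite. Note that $\Gamma\ge1$, and put
$$\tau=\frac1{4(\dim G+1)^2\,\Gamma}.$$

**Lemma 13 (Thickness of Voronoi cells).** *For all $x,u\in\mathbb R^d$,*
$$\int|\langle u,z\rangle|\,\mu_x(dz)\ge\tau\,\|\Pi_{N_x}u\| .$$

*Proof.* Since $\mu_x$ is supported in $N_x$, we may assume that $u$ is a unit vector in $N_x$. Let $k=\dim Gx\le\dim G$.

Let $P$ be a real polynomial of degree at most $k$. The $j$-th orthonormal Legendre polynomial is bounded by $\sqrt{j+1/2}$ on $[-1,1]$. With norms taken on this interval, Cauchy–Schwarz gives
$$\|P\|_\infty^2\le\tfrac12(k+1)^2\|P\|_2^2\le\tfrac12(k+1)^2\|P\|_\infty\|P\|_1 .$$
Let $\varphi$ be the standard normal density. Since $\varphi(0)/\varphi(1)<2$, it follows that for $0<\varepsilon\le1$,
$$\int_{-\varepsilon}^{\varepsilon}|P|\varphi\le2(k+1)^2\varepsilon\int_{\mathbb R}|P|\varphi .$$

Apply this to $P(s)=\det A_x(z'+su)$ and integrate over $z'\in N_x\cap u^\perp$ against the Gaussian measure. Discarding the inequalities that define $\mathcal C_x$ and using Lemma 4, we get
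$$\mu_x(|\langle u,z\rangle|\le\varepsilon)\le\nu_x(|\langle u,z\rangle|\le\varepsilon)\le2(k+1)^2\varepsilon\,\nu_x(N_x)\le\frac{\varepsilon}{2\tau}.$$
As $2\tau\le1$, the integral in the statement is at least $\int_0^{2\tau}\big(1-\frac{\varepsilon}{2\tau}\big)\,d\varepsilon=\tau$. ∎

**Lemma 14 (Variation along a segment).** *Let $p,p'\in\mathbb R^d$ and $x_t=p+t(p'-p)$. Let $V_{p,p'}(z)$ be the total variation of $t\mapsto h_{x_t}(z)$ on $[0,1]$. Then*
$$\mathbb E\,V_{p,p'}(Z)\ge\tau\rho(p,p').$$

*Proof.* Put $u=p'-p$. The function $t\mapsto h_{x_t}(z)$ is convex on $\mathbb R$. Let $\psi_t(z)$ be the larger of the absolute values of its two one-sided derivatives at $t$. This function is jointly Borel and $G$-invariant in $z$, and $V_{p,p'}(z)=\int_0^1\psi_t(z)\,dt$.

If $z\in\mathcal C_{x_t}$, then $h_{x_s}(z)\ge h_{x_t}(z)+(s-t)\langle u,z\rangle$ for all $s$. So $\langle u,z\rangle$ is a subgradient at $t$, and $\psi_t(z)\ge|\langle u,z\rangle|$. Lemmas 4 and 13 give
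$$\mathbb E\,V_{p,p'}(Z)=\int_0^1\!\!\int\psi_t\,d\mu_{x_t}\,dt\ge\tau\int_0^1\|\Pi_{N_{x_t}}u\|\,dt .$$

For fixed $t$, write $u=\xi x_t+\Pi_{N_{x_t}}u$ with $\xi\in\mathfrak g$. Then
$$x_{t+s}=e^{s\xi}x_t+s\,\Pi_{N_{x_t}}u+O(s^2).$$
Hence the Lipschitz function $t\mapsto\rho(p,x_t)$ has derivative at most $\|\Pi_{N_{x_t}}u\|$ wherever it is differentiable. The last integral is therefore at least $\rho(p,p')$. ∎

*Proof of Theorem 8.* Fix $x,y$ and write $H=H(x,y)$. Choose $y'\in O_x$ and $x'\in O_y$ with $\|y-y'\|\le H$ and $\|x-x'\|\le H$. The invariant function $\Delta=h_x-h_{y'}$ is nonnegative. By subadditivity,
$$h_x\le h_y+h_{x-x'}\le h_{y'}+h_{y-y'}+h_{x-x'},$$
so
$$\mathbb E\,\Delta(Z)\le2wH. \tag{3}$$

Write $y'=\sum_ja_jp_j$ as a finite convex combination of points $p_j\in Gx$. Fix $z\in\mathcal C_{y'}$ and put $s_j=h_x(z)-\langle p_j,z\rangle\ge0$. Then
$$\sum_ja_js_j=h_x(z)-\langle y',z\rangle=\Delta(z).$$

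Let $x_t$ run along the segment from $y'$ to $p_j$. The convex function $t\mapsto h_{x_t}(z)$ has endpoint values $h_x(z)-\Delta(z)$ and $h_x(z)$. It is bounded below by
$$\langle x_t,z\rangle\ge h_x(z)-\max\{\Delta(z),s_j\}.$$
The total variation of a convex function is the sum of its endpoint values minus twice its minimum. Hence
$$V_{y',p_j}(z)\le2\max\{\Delta(z),s_j\}-\Delta(z)\le\Delta(z)+2s_j .$$

Averaging over $j$ gives $\sum_ja_jV_{y',p_j}\le3\Delta$ on $\mathcal C_{y'}$. Both sides are invariant and every orbit meets $\mathcal C_{y'}$, so the inequality holds everywhere. Since $\rho(y',p_j)=\rho(y',x)$ for all $j$, Lemma 14 and (3) give $\tau\rho(y',x)\le6wH$. Therefore
$$\rho(x,y)\le(1+6w/\tau)H\le25(\dim G+1)^2\,w\,\Gamma\,H .\qquad∎$$

## D Proofs related to the upper bound for band-limited signals

In this appendix, $\pi\colon K\to O(d)$ has bandlimit $L$, $G=\pi(K)$ and $m=\dim K$. We equip $K$ with the bi-invariant metric given by the Frobenius inner product on its Lie algebra $\mathfrak k$, and abbreviate $d\pi(\xi)x$ to $\xi x$.

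The entries of $t\mapsto\pi(e^{t\xi})$ are linear combinations of functions $e^{i\lambda t}$ with $|\lambda|\le L\|\xi\|$. Since $d\pi(\xi)$ is skew-symmetric, it follows that
$$\|d\pi(\xi)\|_{\mathrm{op}}\le L\|\xi\|. \tag{4}$$

**Lemma 15 (Critical points and width).** *We have $\Gamma(G)\le C_KL^m$ and $w(G)^2\le C_K\log(2L)$.*

*Proof.* **Critical points.** Fix $x$, with stabilizer $K_x$ and orbit dimension $k\le m$. Choose an orthonormal basis $\xi_1,\dots,\xi_k$ of the orthogonal complement of the Lie algebra of $K_x$ such that the vectors $\xi_ix$ are orthogonal. Put $a_i=\|\xi_ix\|>0$.

The orbit map $K/K_x\to Gx$ is an equivariant diffeomorphism with constant Jacobian $\prod_ia_i$. In the quotient metric, $K/K_x$ has nonnegative sectional curvature. It has no more components than $K$, and each has diameter at most that of the identity component of $K$. Bishop's volume comparison gives $\operatorname{vol}_k(K/K_x)\le C_K$, and this bound is immediate when $k\le1$. Thus
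$$\operatorname{vol}_k(Gx)\le C_K\prod_ia_i .$$

In the orthonormal basis $\xi_ix/a_i$ of $T_x$, the entries of $A_x(z)$ are $-\langle z,\xi_i\xi_jx\rangle/(a_ia_j)$. Since $[\xi_i,\xi_j]x$ is tangent, $\Pi_{N_x}\xi_i\xi_jx=\Pi_{N_x}\xi_j\xi_ix$. By (4), this vector has norm at most
$$L\min\{a_i,a_j\}\le L\sqrt{a_ia_j}.$$
We can therefore write $A_x(z)_{ij}=LB_{ij}/\sqrt{a_ia_j}$, where under $\gamma_{N_x}$ each $B_{ij}$ is a centered Gaussian variable of variance at most $1$. Expanding the determinant and applying Hölder's inequality gives $\mathbb E|\det B|\le k!\,\mathbb E|\zeta|^k$, where $\zeta$ is standard normal. Hence
$$\int|\det A_x|\,d\gamma_{N_x}\le C_KL^k\prod_ia_i^{-1}.$$
The products cancel, so $\nu_x(N_x)\le C_KL^m$. Apply Lemma 4.

**Width.** For a unit vector $u$, the map $g\mapsto\pi(g)u$ is $L$-Lipschitz on each component of $K$, by (4). For $0<\varepsilon\le1$, the set $\pm Gu$ can thus be covered by $C_K(L/\varepsilon)^m$ balls of radius $\varepsilon$. Dudley's inequality gives $\mathbb E\max_g|\langle gu,Z\rangle|\le C_K\sqrt{\log(2L)}$. This maximum is a $1$-Lipschitz function of $Z$, so its variance is at most $1$. ∎

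For the VC dimension we need three facts. The degree of a complex affine variety means the sum of the degrees of its irreducible components.

- The Zariski closure $K_{\mathbb C}$ of $K$ in $\mathbb C^{q\times q}$ is a smooth algebraic group with Lie algebra $\mathfrak k\otimes\mathbb C$ (Onishchik and Vinberg, 1990).
- Degree is submultiplicative under intersections and products, and it does not increase on passing to the closure of a linear image. A proper subvariety of degree at most $\delta$ lies in the zero set of a nonzero polynomial of degree at most $\delta$ (Heintz, 1983).
- For $N\ge p$, the complement of the zero sets of $N$ real polynomials of degree at most $\delta$ in $p$ variables has at most $(C\delta N/p)^p$ connected components (Warren, 1968).

**Lemma 16 (VC dimension).** *Let $\delta=(\deg K_{\mathbb C})^2(L+1)^{2m+1}$. Then $v(G)\le Cd\log(2\delta)\le C_Kd\log(2L)$.*

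Taking $K=G$ and $L=1$ shows that $v(G)$ is finite for every compact group. For a finite group, $\deg K_{\mathbb C}=|G|$.

*Proof.* Fix $z\in\mathbb R^d$ and consider the polynomial
$$\Psi(g,g',x,y)=z^{\top}\big(\pi(g)x-\pi(g')y\big).$$
Let $\Sigma_z\subseteq K_{\mathbb C}^2\times\mathbb C^{2d+1}$ be the set of $(g,g',x,y,\eta)$ such that $\eta=\Psi$ and $(g,g')$ is a critical point of $\Psi(\cdot,\cdot,x,y)$ on $K_{\mathbb C}^2$.

Criticality means that the derivatives along the linear vector fields $g\xi$ and $g'\xi$ vanish, for $\xi$ in a basis of $\mathfrak k$. Thus $\Sigma_z$ is cut out by $2m+1$ equations of degree at most $L+1$, and $\deg\Sigma_z\le\delta$.

A polynomial has finitely many critical values on a smooth variety. So the projection of $\Sigma_z$ to $\mathbb C^{2d+1}$ contains finitely many points over each $(x,y)$, and its closure is a proper subvariety. Some nonzero polynomial of degree at most $\delta$ vanishes on it. Taking the real or the imaginary parts of its coefficients gives a nonzero real polynomial $P_z$ that vanishes on the real points of this subvariety. Maximizers on $K$ are critical points, so
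$$P_z\big(x,y,\,h_x(z)-h_y(z)\big)=0\quad\text{for all }x,y\in\mathbb R^d. \tag{5}$$

Now suppose that $z_1,\dots,z_N$ are shattered, with $N\ge p=2d+1$. After slightly increasing $\eta$, each pattern $(\mathbf 1\{|h_x(z_i)-h_y(z_i)|>\eta\})_{i\le N}$ is realized on an open set of parameters $(x,y,\eta)$. It is therefore realized outside the zero sets of the $N$ polynomials $P_{z_i}(x,y,\eta)P_{z_i}(x,y,-\eta)$.

By (5) and continuity, the pattern is constant on each component of the complement of these zero sets. Warren's bound gives $2^N\le(C\delta N/p)^p$, and hence $N\le Cp\log(2\delta)$. ∎

*Proof of Theorem 10.* By Lemma 16, the hypothesis on $n$ in Theorem 7 holds. That theorem and Lemma 15 give the first bound. Combining them with Theorem 8 gives
$$\kappa(\Phi)\le182\cdot25\,(m+1)^2\,w^3\,\Gamma(G)\le C_KL^m\log^{3/2}(2L).\qquad∎$$

## E Proofs related to the lower bounds

We perturb a point with a large stabilizer in a normal direction. Passing to the action of a stabilizer is a known source of lower bounds on Euclidean distortion (Blum-Smith et al., 2025). For $D(G)$ we gain a further factor when the Voronoi cell is thin.

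**Lemma 17 (Polygons in a normal plane).** *Let $x_0$ have stabilizer $S$. Let $E\subseteq N_{x_0}$ be an $S$-invariant plane on which $S$ acts as the rotation group of order $M\ge2$. Suppose that $\|\Pi_Ez\|\le a$ for all unit vectors $z\in\mathcal C_{x_0}$, where $a>0$. Then*
$$D(G)\ge\frac{2M}{\pi a}.$$

*Proof.* Choose unit vectors $u,u'\in E$ at angle $\pi/M$. Put $x_t=x_0+tu$ and $y_t=x_0+tu'$, and let $t\downarrow0$.

Let $g_t$ minimize $\|gx_t-y_t\|$. Then $\|g_tx_0-x_0\|\le4t$. The orbit is a compact embedded submanifold, so $\Pi_{N_{x_0}}(g_tx_0-x_0)=O(t^2)$. Every limit point $s$ of $g_t$ lies in $S$. Along the corresponding subsequence,
$$t^{-1}\Pi_{N_{x_0}}(g_tx_t-y_t)\to su-u'.$$
It follows that
$$\rho(x_t,y_t)\ge\big(2\sin\tfrac{\pi}{2M}-o(1)\big)\,t .$$

Next let $z_t$ be a unit vector attaining $H(x_t,y_t)$. Suppose that $h_{x_t}(z_t)\ge h_{y_t}(z_t)$, the other case being symmetric. By invariance we may take $z_t\in\mathcal C_{x_t}$, and then every limit point of $z_t$ lies in $\mathcal C_{x_0}$.

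The two points of $Su'$ adjacent to $u$ have midpoint $\cos(\pi/M)\,u$. Hence $x_0+t\cos(\pi/M)\,u\in O_{y_t}$, and
$$H(x_t,y_t)\le t\big(1-\cos\tfrac\pi M\big)\langle u,z_t\rangle\le2t\sin^2\tfrac{\pi}{2M}\,(a+o(1)).$$
Dividing the two estimates gives $D(G)\ge1/(a\sin\frac{\pi}{2M})\ge2M/(\pi a)$. ∎

*Proof of Theorem 11.* **The circle.** Let $x_0$ be a nonzero vector in a plane of frequency $k$, and let $E$ be a plane of frequency $k'$. The stabilizer of $x_0$ acts on $E$ as the rotation group of order $M=k/\gcd(k,k')$. If $M\ge2$, apply Lemma 17 with $a=1$. If $M=1$, use $D(G)\ge1$.

**Tori.** Put $b=L-1$ and consider the frequencies
$$k_0=e_1,\qquad k_j=be_j-e_{j+1}\quad(1\le j<r),\qquad k_r=be_r .$$
They are distinct up to sign and have $\ell_1$ norm at most $L$. Let $x_0=\sum_{j=1}^r\cos\langle k_j,\cdot\rangle$.

Translation by $\theta$ fixes $x_0$ exactly when, modulo $2\pi$, we have $\theta_{j+1}=b\theta_j$ for $j<r$ and $b^r\theta_1=0$. The stabilizer therefore acts on the plane $E$ of frequency $k_0$ as the rotation group of order $b^r$. This plane is orthogonal to the whole orbit of $x_0$. Lemma 17 applies with $M=b^r$ and $a=1$.

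**The sphere.** For $p\in S^2$, let $Y_\ell(p)$ be the unit zonal harmonic of degree $\ell$ with pole $p$. It satisfies $gY_\ell(p)=Y_\ell(gp)$ and $\langle Y_\ell(p),Y_\ell(p')\rangle=P_\ell(\langle p,p'\rangle)$, where $P_\ell$ is the Legendre polynomial with $P_\ell(1)=1$. Let $p_0$ be the north pole and $T$ the group of rotations about it.

Since $P_\ell'(1)=\ell(\ell+1)/2$, the differential of $Y_\ell$ at $p_0$ is $\sqrt{\ell(\ell+1)/2}\;J_\ell$, where $J_\ell$ is a $T$-equivariant linear isometry defined on the tangent plane $\mathbb R^2$. Put
$$b=\sqrt{\frac{2}{L(L+1)}},\qquad x_*=Y_1(p_0)+b\,Y_L(p_0).$$
The stabilizer of $x_*$ is $T$, and its tangent space is $\{J_1\omega+J_L\omega:\omega\in\mathbb R^2\}$. The plane
$$E=\{J_1\omega-J_L\omega:\omega\in\mathbb R^2\}$$
lies in $N_{x_*}$, and each element of $T$ rotates it by its own angle.

We show that $\mathcal C_{x_*}$ is thin in the directions of $E$. Let $z\in\mathcal C_{x_*}$ be a unit vector. Since $z$ is orthogonal to the tangent space,
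$$\|\Pi_Ez\|=\sqrt2\max_{\|\omega\|=1}\langle z,J_1\omega\rangle .$$
Let $p$ lie at angle $\theta\in(0,\pi/2]$ from $p_0$ in the unit direction $\omega$. Then
$$Y_1(p)-Y_1(p_0)=\sin\theta\,J_1\omega-(1-\cos\theta)\,Y_1(p_0),$$
and $\|Y_L(p)-Y_L(p_0)\|\le2$. The inequality $\langle Y_1(p)+bY_L(p)-x_*,z\rangle\le0$ therefore gives
$$\sin\theta\,\langle z,J_1\omega\rangle\le1-\cos\theta+2b\le\sin^2\theta+2b .$$
Since $L\ge3$, we have $2b<1$ and may choose $\sin\theta=\sqrt{2b}$. This yields
$$\|\Pi_Ez\|\le4\sqrt b<\frac5{\sqrt L}. \tag{6}$$

Finally, let $f$ be the spherical harmonic $(s_1,s_2,s_3)\mapsto\operatorname{Re}(s_1+is_2)^{L-1}$, and put $x_0=x_*+\varepsilon f$ with $\varepsilon>0$. The degree $L-1$ differs from $1$ and $L$. Hence $E\subseteq N_{x_0}$, and the stabilizer of $x_0$ is the subgroup of $T$ of order $L-1$.

As $\varepsilon\to0$, every limit of unit vectors in $\mathcal C_{x_0}$ lies in $\mathcal C_{x_*}$. By (6), the hypothesis of Lemma 17 holds with $a=5/\sqrt L$ for sufficiently small $\varepsilon$. We conclude that
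$$D(G)\ge\frac{2(L-1)\sqrt L}{5\pi}\ge\frac{L^{3/2}}{12}.\qquad∎$$
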